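# Almost Sure Learnability of Finite-Dimensional Families of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a class of stochastic processes admits an algorithm whose excess conditional risk tends to zero almost surely. For finite-dimensional families that satisfy a regularity condition, and any bounded loss with a totally bounded hypothesis class, we give a necessary and sufficient criterion: conflicts between statistically close models must be covered by a summable budget. For Markov families with transition densities bounded above and below, and well-posed losses such as the squared loss, the criterion reduces to an inequality between pairs of models. We use it to show that stationary processes of Hankel rank three on three letters are not almost surely learnable under the 0-1 loss. For processes of finite rank, the worst-case number of large mistakes up to time $t$ has order $\log t$.

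## 1 Introduction

Data that arrive over time are rarely independent, and the best decision for the next step usually depends on what has just been seen. In *conditional risk minimization*, a learner therefore competes at every step with the hypothesis that is best given the observed past.

Zimin and Lampert [2017] asked what makes a class of processes learnable in this sense, and gave two sufficient conditions. They worked with convergence in probability and noted that almost sure convergence can be considered as well. The difference matters. On a finite alphabet, all stationary processes are learnable in probability [Morvai and Weiss, 2005], but not almost surely [Bailey, 1976, Ryabko, 1988]. We study the almost sure version, which asks that mistakes of any fixed size eventually stop.

One might expect finite-dimensional models to be easy, because their parameters can be estimated at the usual rate. However, two models that the data cannot yet distinguish may demand different decisions in a rare situation. We call this a *conflict*. If the situation occurs, the learner is wrong under one of the models. Our main observation is that learnability depends on whether these unavoidable mistakes can be shared out so that each model receives a finite total.

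We prove that this condition is necessary and sufficient for regular finite-dimensional families with a totally bounded hypothesis class (Theorem 1). For Markov families with densities bounded above and below and a well-posed loss, it is enough to check pairs of models (Theorem 2).

We then consider processes of finite rank, whose probabilities are given by products of finitely many matrices. Rank three already suffices for unlearnability (Theorem 3). This holds even though all conditional probabilities are bounded away from zero, the process restarts frequently, and only the restart state is unknown.

## 2 Related work

Kuznetsov and Mohri [2015] bound the conditional risk through discrepancies and sequential complexities. Zimin and Lampert [2017, 2018] obtain learners from discrepancies between time steps that either converge or have known upper bounds. Our criterion compares different models in the same situation. Dawid and Tewari [2020] characterize learnable hypothesis classes for time-averaged risks, which are insensitive to rare mistakes.

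Almost sure estimation of the next-step distribution was posed as a problem by Cover [1975]. The counterexamples of Bailey [1976], Ryabko [1988] and Györfi et al. [1998] use cutting and stacking or chains with infinitely many states. Morvai and Weiss [2005] give a positive answer when the conditional probabilities are continuous. Our rank-three example uses Ryabko's idea of hiding a new bit in each of a sequence of increasingly rare situations. The new step is to do this with three-dimensional linear dynamics.

The same type of convergence is called weak merging in economics [Kalai and Lehrer, 1994]. The closest earlier characterization is that of Noguchi [2015]. It covers arbitrary classes on a finite alphabet, concerns the whole next-step distribution, and asks for a countable family of rules that eventually sort histories by their predictions. Our criterion covers fewer classes, but it is numerical, allows general observation spaces and losses, and yields explicit thresholds. Ryabko [2010] treats prediction in total variation and averaged Kullback–Leibler divergence. Wu and Santhanam [2021] relate finitely many errors to decompositions of the model class.

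Processes of finite rank are also known as observable operator models [Jaeger, 2000], and their matrix representations underlie spectral learning [Hsu et al., 2012]. Fanizza et al. [2022] use three-dimensional models with a reset letter to separate them from quantum models. They do not study learnability.

Our proofs use estimation on nets [Le Cam, 1973], the selection rule of Lepski [1990], and mixtures over covers [Yang and Barron, 1999]. The form of the pairwise criterion was suggested by the pointwise gradients of Hajłasz [1996] and Koskela et al. [2011].

## 3 Strong learnability of stochastic processes

### 3.1 Conditional risk minimization problem

We observe a process $\mathbf z_1,\mathbf z_2,\dots$ in a standard Borel space $\mathcal Z$. Fix a hypothesis class $\mathcal H$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. The conditional risk is $R_t(h)=\mathbb E[\ell(h,\mathbf z_{t+1})\mid\mathbf z_{1:t}]$. An algorithm computes $h_t$ from $\mathbf z_{1:t}$. It makes an *$\varepsilon$-mistake* at time $t$ if $R_t(h_t)-\inf_hR_t(h)>\varepsilon$.

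**Definition 1 (Strong learnability).** A class of processes is *strongly learnable* if one algorithm almost surely makes only finitely many $\varepsilon$-mistakes, for every process in the class and every $\varepsilon>0$.

### 3.2 Regular families

Let $\{P_\theta:\theta\in\Theta\}$ be a family of processes. We divide time by stopping times $0=\tau_0<\tau_1<\cdots$ that do not depend on $\theta$ and are almost surely finite under every $P_\theta$. The times $\tau_{n-1}<t\le\tau_n$ form *round $n$*. The *context* at such a time is $x_t=\mathbf z_{\tau_{n-1}+1:t}$.

We assume that the conditional law of $\mathbf z_{t+1}$ is a kernel $p_\theta(\cdot\mid x_t)$. Write $R_\theta(h,x)$ for the resulting risk and

$$\mathcal E_\theta(h,x)=R_\theta(h,x)-\inf_{h'}R_\theta(h',x)$$

for the excess risk. Let $P_\theta^n$ be the law of the first $n$ rounds. Let $\nu_\theta(A)$ be the probability that the first round visits a context in $A$.

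**Definition 2 (Regular family).** Let $\rho$ be a bounded metric on $\Theta$. The family is *regular* if there are constants $K\ge1$ and $\lambda\in(0,1]$ with the following properties.

1. Given any history of complete rounds, the probability under $P_\theta$ that the next round visits $A$ lies between $\nu_\theta(A)/K$ and $K\nu_\theta(A)$, for every measurable $A$.
2. For all $n,\theta,\xi$, the laws $P^n_\theta$ and $P^n_\xi$ are equivalent, and
$$\mathbb E_\theta\Big[\Big(\frac{dP_\theta^n}{dP_\xi^n}\Big)^{\lambda}\Big]\le e^{Kn\rho^2(\theta,\xi)},\qquad\int\sqrt{dP_\theta^n\,dP_\xi^n}\le Ke^{-n\rho^2(\theta,\xi)/K}.\tag{1}$$

The family is *finite-dimensional* if every ball in $\Theta$ is covered by a bounded number of balls of half the radius.

Condition (1) says that it takes about $\rho^{-2}$ rounds to distinguish two models. No smoothness in $\theta$ or $x$ is required.

**Example (Markov families).** *Let $\mu$ be a probability measure on $\mathcal Z$. A Markov family consists of chains with $\mathbf z_1\sim\mu$ whose transition densities with respect to $\mu$ lie in $[\delta,1/\delta]$, for a fixed $\delta>0$. Take rounds of length one, so that $\nu_\theta=\mu$. The family is regular for $\rho(\theta,\xi)=\|p_\theta-p_\xi\|_{L^2(\mu\otimes\mu)}$, as shown in Appendix B.*

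**Example (Regenerative families).** *Suppose the process restarts whenever a special letter is observed, and end a round at each such letter. The rounds are then i.i.d. with some law $Q_\theta$. With $\rho$ the Hellinger distance, the family is regular if these laws are equivalent and $\mathbb E_\theta[(dQ_\theta/dQ_\xi)^\lambda]\le1+K\rho^2(\theta,\xi)$.*

Throughout, we assume that $\mathcal H$ is totally bounded for

$$D(h,h')=\sup_{\theta,x}|R_\theta(h,x)-R_\theta(h',x)|,$$

and measurability in $\mathcal H$ refers to $D$. This assumption always holds on a finite alphabet. For Markov families it holds whenever the loss class is totally bounded in $L^1(\mu)$.

## 4 Our contribution

A *policy* is a measurable map $f$ from contexts to hypotheses. Define

$$\operatorname{err}_\varepsilon(f,\theta)=\nu_\theta\{x:\mathcal E_\theta(f(x),x)>\varepsilon\},\qquad L_j(f,\theta,\varepsilon)=\min\{1,2^j\operatorname{err}_\varepsilon(f,\theta)\}.$$

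Up to constants, $L_j$ is the probability of an $\varepsilon$-mistake when $f$ is used for $2^j$ rounds. It is determined by a single round and involves no learning. Proofs omitted below are in the supplementary material.

### 4.1 General case

**Definition 3 (Budget).** A *budget* consists of numbers $G_j(\theta)\ge0$ and $\varepsilon_j(\theta)\in(0,1]$, for $j\ge1$ and $\theta\in\Theta$, such that:

1. $\sum_jG_j(\theta)<\infty$ and $\varepsilon_j(\theta)\to0$ for every $\theta$;
2. for every $j$, every $\xi\in\Theta$ and every finitely supported probability $\pi$ on $\Theta$,
$$\inf_f\sum_\theta\pi(\theta)L_j(f,\theta,\varepsilon_j(\theta))\le\sum_\theta\pi(\theta)\,e^{2^j\rho^2(\xi,\theta)}G_j(\theta).\tag{2}$$

The left side measures the conflict among the models in $\pi$. On the right, $G_j(\theta)$ is the chance of a mistake that $\theta$ accepts around round $2^j$. The exponential factor reflects that $\theta$ rarely produces data resembling a distant $\xi$.

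**Theorem 1.** *A regular finite-dimensional family, with a totally bounded hypothesis class, is strongly learnable if and only if it has a budget.*

The theorem concerns every parameter. It involves no prior and no exceptional null set of models.

### 4.2 Pairwise case

**Definition 4 (Pairwise conflict).** For two models, set

$$\phi_\varepsilon(\theta,\theta')=\inf_f\,[\operatorname{err}_\varepsilon(f,\theta)+\operatorname{err}_\varepsilon(f,\theta')].$$

For a Markov family, this measures the set of states in which no hypothesis is $\varepsilon$-optimal under both models.

Call the loss *well-posed* if for every $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$ such that any two hypotheses with excess risk at most $\eta$ for the same $(\theta,x)$ are within $D$-distance $\varepsilon$. Losses that are uniformly Lipschitz and strongly convex in $h$ on a convex set are well-posed.

**Theorem 2.** *Under the assumptions of Theorem 1, strong learnability implies the following. For every $\varepsilon>0$ there are numbers $G_j(\theta)\ge0$, summable in $j$ for every $\theta$, such that*

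$$\min\{1,2^j\phi_\varepsilon(\theta,\theta')\}\le G_j(\theta)+e^{2^j\rho^2(\theta,\theta')}G_j(\theta')\quad\text{for all }j,\theta,\theta'.\tag{3}$$

*If, in addition, the family is a Markov family and the loss is well-posed, this condition is also sufficient.*

For a fixed accuracy, the learner is simple. From a preliminary estimate $\xi$, it selects a model that nearly minimizes $2^{j+1}\rho^2(\xi,\theta)+\log G_j(\theta)$ and follows that model's decisions. Among plausible models, it thus favors those that can least afford a mistake.

### 4.3 Processes of finite rank

A process on a finite alphabet has *rank at most $r$* if there are real $r\times r$ matrices $A_a$ and vectors $b,x_0$ such that

$$P(\mathbf z_{1:t}=a_1\cdots a_t)=b^\top A_{a_t}\cdots A_{a_1}x_0.$$

Equivalently, its Hankel matrix has rank at most $r$. Hidden Markov models with $r$ states are an example.

**Theorem 3.** *For $0<\alpha\le1/8$, the class $\mathcal C_\alpha$ defined in Section 6 consists of processes of rank at most three on three letters. At every step, each letter has conditional probability at least $\alpha/15$, and the process restarts with probability at least $1/6$.*

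*(a) If $\alpha>1/10$, then $\mathcal C_\alpha$ is strongly learnable for every bounded loss.*

*(b) If $\alpha\le1/10$, it is not strongly learnable for guessing the next letter under the 0-1 loss. Neither is the class of stationary ergodic processes of rank at most three on three letters.*

*(c) If $\alpha<1/10$, there is $c>0$ with the following property for the 0-1 loss. For every algorithm there is a process in $\mathcal C_\alpha$ under which, with positive probability, the number of $\frac12$-mistakes up to time $t$ exceeds $c\log t$ for infinitely many $t$.*

A standard mixture argument shows that the order in (c) is the worst possible.

**Proposition 1.** *For a finite alphabet and any bounded loss, one algorithm almost surely makes $O(r^2|\mathcal Z|\varepsilon^{-2}\log t)$ $\varepsilon$-mistakes up to time $t$, for every $\varepsilon>0$, every $r$ and every process of rank at most $r$.*

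## 5 Controlling conflicts

In many families the criterion becomes a series test. In analogy with the discrepancy between time steps, define

$$\bar\phi_\varepsilon(\theta,\xi)=\nu_\theta\{x:\sup_h|R_\theta(h,x)-R_\xi(h,x)|>\varepsilon\}.$$

Using a nearly optimal policy for $\xi$ shows that $\phi_{3\varepsilon}\le\bar\phi_\varepsilon$.

**Corollary 1.** *Make the assumptions of Theorem 1.*

*(a) The family is strongly learnable if, for all $\theta$ and $\varepsilon>0$,*

$$\sum_{j\ge0}2^j\sup_{\xi:\,\rho^2(\theta,\xi)\le2^{-j}}\bar\phi_\varepsilon(\theta,\xi)<\infty.$$

*(b) Suppose it contains models indexed by $\{-1,1\}^{\mathbb N}$ such that, for a fixed $\varepsilon$, any two whose indices have a common prefix of length exactly $k$ satisfy $\rho^2\le r_k$ and $\phi_\varepsilon\ge\psi_k\ge0$. If $0<r_{k+1}\le r_k/2$ and $\sum_k\psi_k/r_k=\infty$, the family is not strongly learnable.*

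**Example (A smooth one-parameter model).** *Let $\mathbf z_t=(\mathbf y_t,\mathbf u_t)$, where the inputs $\mathbf u_t$ are i.i.d., $\mathbf y_1$ is a fair bit, and $\mathbf y_{t+1}$ is Bernoulli with mean $\eta_\theta(\mathbf u_t)$. Use $\Theta=\mathcal H=[0,1]$ and the loss $(h-y)^2$.*

*Fix $1\ge m_1\ge m_2\ge\cdots>0$ with $m_k\to0$. The possible inputs are a point $*$ and the gaps $I$ of the middle-thirds Cantor set. A gap of length $3^{-k}$ has probability $9^{-k}m_k$, and $*$ has the remaining probability, which is at least $6/7$. Let $S$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put*

$$\eta_\theta(*)=\frac14+\frac\theta2,\qquad\eta_\theta(I)=\frac14+\frac12S\Big(\frac{\theta-\inf I}{|I|}\Big).$$

This is a Markov family. A gap of length $3^{-k}$ contributes to the Fisher information only when $\theta$ lies in it, and then contributes $O(m_k)$. The information is therefore continuous and positive, and $\rho(\theta,\xi)\asymp|\theta-\xi|$. These classical regularity properties do not decide learnability.

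**Proposition 2.** *(a) The family above is strongly learnable if and only if $\sum_km_k<\infty$.*

*(b) Let $m_k=(\log(k+2))^{-\gamma}$ with $\gamma>0$. Restrict $\theta$ to the Cantor points whose ternary digit $2$ occurs at finitely or infinitely many positions $k_1<k_2<\cdots$ satisfying $\log k_i\ge2^i$. This subfamily is strongly learnable if and only if $\gamma>1$.*

Part (b) uses the full strength of (3). Its threshold comes from the exponential factor.

## 6 Hiding information in three dimensions

Fix $0<\alpha\le1/8$, and put $\beta=\alpha/4$ and $q=\alpha/10=\frac25\beta$. The alphabet is $\{-1,0,1\}$. For $v=(s,y)\in\mathbb R^2$ and $a=\pm1$, define

$$T_av=\Big(\frac{s-a}{\alpha},\frac{1+y-as}{\beta}\Big),\qquad W(v)=1+y.$$

Let $\sigma$ be the shift on $\{-1,1\}^{\mathbb N}$. Let $v(\omega)=(s(\omega),y(\omega))$ be the bounded solution of

$$s(\omega)=\omega_1+\alpha s(\sigma\omega),\qquad y(\omega)=\alpha\omega_1s(\sigma\omega)+\beta y(\sigma\omega).\tag{4}$$

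Then $T_{\omega_1}v(\omega)=v(\sigma\omega)$.

The process $P_\omega$ starts in state $v(\omega)$. In state $v$ it emits a letter with probabilities

$$p(a\mid v)=q\,\frac{W(T_av)}{W(v)}\quad(a=\pm1),\qquad p(0\mid v)=\frac{W(v)-4\beta}{5W(v)}.\tag{5}$$

These sum to one. After $a=\pm1$ it moves to $T_av$. After $0$ it returns to $v(\omega)$ and the round ends. Set $\mathcal C_\alpha=\{P_\omega\}$.

To see that the rank is at most three, represent $v$ by $(1,s,y)$. Take $b=(1,0,1)$ and $x_0=(1,v(\omega))/W(v(\omega))$, and define linear maps by

$$A_a(1,v)=q\,(1,T_av),\qquad A_0(1,v)=\tfrac15(W(v)-4\beta)\,x_0.$$

The products of the probabilities in (5) telescope to the required form.

**Lemma 1.** *The processes $P_\omega$ are well defined and satisfy the probability bounds of Theorem 3. For $\omega,\xi$ with a common prefix of length exactly $k$, set*

$$\rho^2(\omega,\xi)=r_k:=\sum_{i=0}^kq^i\alpha^{2(k-i)}=q^k\sum_{l=0}^k(10\alpha)^l.$$

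*The family is regular and finite-dimensional for $\rho$. Moreover:*

*(i) For $k\ge1$, a round visits the context $\omega_{1:k}$ with probability at least $0.7q^k$. In that context, every guess except $-\omega_{k+1}$ has excess 0-1 risk above $1/2$.*

*(ii) For every loss, $\bar\phi_\varepsilon(\omega,\xi)\le C_{\alpha,\varepsilon}\,q^k$.*

The digit $\omega_{k+1}$ is thus needed once in about $q^{-k}$ rounds. It also affects shorter contexts, but weak effects contribute only their squares to the available information.

**Proof of Theorem 3(a) and the first claim of (b).** The series

$$\sum_k\frac{q^k}{r_k}=\sum_k\Big(\sum_{l=0}^k(10\alpha)^l\Big)^{-1}$$

converges exactly when $\alpha>1/10$. By (ii), the series in Corollary 1(a) is at most a constant times this one. By (i), Corollary 1(b) applies with $\psi_k=0.7q^k$ for $k\ge1$ whenever it diverges. ∎

## 7 Conclusion

For regular finite-dimensional families with totally bounded hypothesis classes, we characterized almost sure learnability by a summable budget for conflicts between models. The criterion gives exact thresholds in examples. It also shows that neither continuous positive Fisher information nor three-dimensional linear dynamics guarantees that mistakes stop. We have not characterized infinite-dimensional families or families that violate Definition 2.

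## References

D. H. Bailey. *Sequential Schemes for Classifying and Predicting Ergodic Processes*. PhD thesis, Stanford University, 1976.

T. M. Cover. Open problems in information theory. In *IEEE Joint Workshop on Information Theory*, 1975.

A. P. Dawid and A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605, 2020.

M. Fanizza, J. Lumbreras, and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. arXiv:2209.11225, 2022.

L. Györfi, G. Morvai, and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. *IEEE Transactions on Information Theory*, 44, 1998.

P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 5, 1996.

D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78, 2012.

H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 12, 2000.

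E. Kalai and E. Lehrer. Weak and strong merging of opinions. *Journal of Mathematical Economics*, 23, 1994.

P. Koskela, D. Yang, and Y. Zhou. Pointwise characterizations of Besov and Triebel–Lizorkin spaces and quasiconformal mappings. *Advances in Mathematics*, 226, 2011.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. In *NIPS*, 2015.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1, 1973.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

G. Morvai and B. Weiss. Forward estimation for ergodic time series. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 41, 2005.

Y. Noguchi. Merging with a set of probability measures: a characterization. *Theoretical Economics*, 10, 2015.

B. Ryabko. Prediction of random sequences and universal coding. *Problems of Information Transmission*, 24, 1988.

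D. Ryabko. On finding predictors for arbitrary families of processes. *Journal of Machine Learning Research*, 11, 2010.

C. Wu and N. Santhanam. Prediction with finitely many errors almost surely. In *AISTATS*, 2021.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

A. Zimin and C. H. Lampert. Learning theory for conditional risk minimization. In *AISTATS*, 2017.

A. Zimin and C. H. Lampert. MACRO: a meta-algorithm for conditional risk minimization. arXiv:1801.00507, 2018.

# Supplementary material

## A Proof of Theorem 1

By Jensen's and Hölder's inequalities, (1) gives

$$\mathrm{KL}(P_\theta^n\|P_\xi^n)\le\frac{Kn\rho^2(\theta,\xi)}\lambda,\qquad P_\theta^n(E)^{1+\lambda}\le e^{Kn\rho^2(\theta,\xi)}P_\xi^n(E)^\lambda\tag{6}$$

for every event $E$.

### A.1 Two lemmas

**Lemma 2.** *Fix $C>0$ and policies $f_{j,\xi}$ for $j\ge1$ and $\xi\in\Theta$. There is an algorithm that makes finitely many $\varepsilon$-mistakes $P_\theta$-almost surely for every pair $(\theta,\varepsilon)$ satisfying*

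$$\sum_j\sup_\xi e^{-C2^j\rho^2(\xi,\theta)}L_j(f_{j,\xi},\theta,\varepsilon)<\infty.\tag{7}$$

*Proof.* Take a maximal $n^{-1/2}$-separated subset of $\Theta$, which is finite. Let $\hat\xi_n$ maximize the likelihood of $n$ rounds over this net. For net points $\xi_0,\xi$,

$$P_{\xi_0}(\hat\xi_n=\xi)\le\int\sqrt{dP^n_{\xi_0}dP^n_\xi}\le Ke^{-n\rho^2(\xi_0,\xi)/K}.$$

By finite dimension, the number of net points with $n\rho^2(\xi_0,\xi)\le u$ is bounded by a fixed polynomial in $u$. So $n\rho^2(\hat\xi_n,\xi_0)$ has an exponential tail under $P_{\xi_0}$, uniformly in $n$ and $\xi_0$.

For any $\theta$, choose $\xi_0$ within $n^{-1/2}$ of it and transfer this tail to $P_\theta$ by (6). The triangle inequality then gives constants $b,B>0$ with

$$\mathbb E_\theta\exp\big(bn\rho^2(\hat\xi_n,\theta)\big)\le B\quad\text{for all }n,\theta.$$

Choose an integer $j_0\ge0$ with $b2^{j_0}\ge C$. For $n=2^{j+j_0}$, use the policy $f_{j,\hat\xi_n}$ in rounds $n+1,\dots,2n$. Given the first $n$ rounds, the probability of an $\varepsilon$-mistake in this period is at most $K2^{j_0}L_j(f_{j,\hat\xi_n},\theta,\varepsilon)$. Its expectation is at most $K2^{j_0}B$ times the $j$-th term of (7). Apply the Borel–Cantelli lemma. ∎

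The next lemma replaces a random policy by a vote. The vote removes bad events of small probability, even though these events may differ between models.

**Lemma 3.** *There are constants $\kappa_m\in(0,1)$, $m\ge1$, with the following property. For every $j$ and every random policy $F$, there is a policy $f$ such that*

$$L_j(f,\theta,\varepsilon+2^{-m})\le\kappa_m^{-1}\,\mathbb E[\mathbb I_\Gamma\,L_j(F,\theta,\varepsilon)]$$

*for all $m\le j$, all $\theta,\varepsilon$, and all events $\Gamma$ with $\mathbb P(\Gamma^c)\le\kappa_m$.*

*Proof.* Take nested finite Borel partitions $\Pi_m$ of $\mathcal H$ with cells of diameter at most $2^{-m}$. Put $3\kappa_m=\prod_{i\le m}|\Pi_i|^{-1}$.

For each $x$, descend to depth $j$, always choosing the subcell most likely to contain $F(x)$ and breaking ties by a fixed order. Let $f(x)$ be a fixed element of the final cell. Then $f$ is measurable, and

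$$\mathbb P\big(D(F(x),f(x))\le2^{-m}\big)\ge3\kappa_m\quad(m\le j).$$

Let $w$ be the expectation in the statement. If $w\ge\kappa_m$, there is nothing to prove. Otherwise, $\Gamma'=\Gamma\cap\{L_j(F,\theta,\varepsilon)<1\}$ has probability at least $1-2\kappa_m$.

Draw one round from $P_\theta$, independently of $F$ and $\Gamma$. Suppose $f$ makes an $(\varepsilon+2^{-m})$-mistake in it. Then, with conditional probability at least $\kappa_m$, the event $\Gamma'$ holds and $F$ makes an $\varepsilon$-mistake in the same context. Hence

$$\kappa_m\operatorname{err}_{\varepsilon+2^{-m}}(f,\theta)\le\mathbb E[\mathbb I_{\Gamma'}\operatorname{err}_\varepsilon(F,\theta)]\le2^{-j}w.\qquad∎$$

### A.2 Necessity

Fix an algorithm as in Definition 1. Given $n\ge0$ complete rounds, its behavior in the next round is a policy $f_n$.

We use Lévy's conditional Borel–Cantelli lemma: almost surely, finitely many of a sequence of adapted events occur if and only if their one-step conditional probabilities have a finite sum. With the first condition of Definition 2, it gives

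$$\sum_n\operatorname{err}_\varepsilon(f_n,\theta)<\infty\quad P_\theta\text{-almost surely}.\tag{8}$$

For given $j$ and $\xi$, generate data from $P_\xi$ and independently draw $n$ uniformly from $\{2^j,\dots,2^{j+1}-1\}$. Put $F=f_n$, and let $f_{j,\xi}$ be the policy from Lemma 3. We show that these policies satisfy (7) with $C=1+2K/\lambda$.

Fix $\theta$ and $m$, and write $\varepsilon=2^{-m}$ and $\kappa=\kappa_m$. Let $S_n=\sum_{i<n}\operatorname{err}_\varepsilon(f_i,\theta)$. By (8), there is $M\ge1$ with $P_\theta(S_\infty>M)\le\kappa/3$. Define

$$\bar S_n=\min\{S_n,M+1\},\qquad\Delta_l=\mathbb E_\theta[\bar S_{2^{l+1}}-\bar S_{2^l}],\qquad\tilde\Delta_j=\sum_{l=0}^j2^{l-j}\Delta_l.$$

Then $\sum_j\tilde\Delta_j\le2(M+1)$.

Now fix $j\ge m$ and $\xi$, and put $U=2^j\rho^2(\xi,\theta)$. By (6) and Pinsker's inequality, there is $u_0\in(0,1]$, depending only on $\kappa,K,\lambda$, such that $P_\xi^n$ and $P_\theta^n$ are within total variation $\kappa/3$ whenever $n\rho^2(\xi,\theta)\le u_0$.

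Let $i$ be the largest element of $\{1,\dots,j\}$ with $2^i\rho^2(\xi,\theta)\le u_0$, or $i=0$ if there is none. Since $S_1\le M$, in either case

$$P_\xi(S_{2^i}>M)\le2\kappa/3,\qquad2^{j-i}\le1+2U/u_0.$$

Let $\Lambda=dP_\xi^{2^{j+1}}/dP_\theta^{2^{j+1}}$ and $\Lambda_0=(3e^{2KU}/\kappa)^{1/\lambda}$. By (1) and Markov's inequality, $P_\xi(\Lambda>\Lambda_0)\le\kappa/3$. Therefore

$$\Gamma=\{S_{2^i}\le M,\ \Lambda\le\Lambda_0\}$$

has $P_\xi$-probability at least $1-\kappa$.

The average of $L_j(f_n,\theta,\varepsilon)$ over the random index $n$ is at most $\min\{1,S_{2^{j+1}}-S_{2^j}\}$. On $\Gamma$, this is at most $\bar S_{2^{j+1}}-\bar S_{2^i}$. Changing measure gives

$$\mathbb E[\mathbb I_\Gamma L_j(F,\theta,\varepsilon)]\le\Lambda_0\sum_{l=i}^j\Delta_l\le\Lambda_0\,2^{j-i}\tilde\Delta_j\le C_me^{CU}\tilde\Delta_j,$$

where $C_m$ does not depend on $j$ or $\xi$. Lemma 3 now yields (7) at accuracy $2^{1-m}$. Since $m$ was arbitrary, (7) holds at every accuracy.

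Finally, choose $j_0$ with $2^{j_0}\ge C$. Because $L_j\le2^{j_0}L_{j-j_0}$, the numbers

$$G_j^{(m)}(\theta)=\sup_\xi e^{-2^j\rho^2(\xi,\theta)}L_j(f_{j-j_0,\xi},\theta,1/m),\qquad j>j_0,$$

are summable for each $m$ and $\theta$. For each $\theta$, choose $m_j\to\infty$ slowly enough that $G_j(\theta)=G_j^{(m_j)}(\theta)$ is still summable, and put $\varepsilon_j(\theta)=1/m_j$. The policy $f_{j-j_0,\xi}$ verifies (2) for every $\pi$. For $j\le j_0$, take $G_j=\varepsilon_j=1$. ∎

### A.3 Sufficiency

We first record a continuity property. If $\rho(\theta,\theta')$ is small enough, depending only on $j$ and the regularity constants, then

$$\operatorname{err}_{\varepsilon+2^{-j}}(f,\theta)\le\operatorname{err}_\varepsilon(f,\theta')+4^{-j}\quad\text{for all }f,\varepsilon.\tag{9}$$

To see this, let $J=\mathrm{KL}(P_\theta^2\|P_{\theta'}^2)$. Every context of the first round is followed by an observation within the first two rounds. The chain rule and Pinsker's inequality therefore give

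$$\nu_\theta\{x:\mathrm{TV}(p_\theta(\cdot\mid x),p_{\theta'}(\cdot\mid x))>s\}\le J/(2s^2).$$

In all other contexts the excess risks differ by at most $2s$. Also $\nu_\theta(A)\le\nu_{\theta'}(A)+\sqrt{J/2}$ for every $A$. Taking $s=2^{-j-1}$ and using (6) proves (9).

Now take a budget, fix $j$ and $\xi$, and put $w(\theta)=\min\{1,e^{2^j\rho^2(\xi,\theta)}G_j(\theta)\}$. Partition $\Theta$ into finitely many cells, each small enough for (9), on which both $w$ and $\varepsilon_j$ vary by at most $2^{-j}$. Choose one representative $\theta'$ from each cell.

Consider the convex hull of the vectors $(L_j(f,\theta',\varepsilon_j(\theta')))_{\theta'}$ over all policies. It contains a vector that is below $e^{2^j\rho^2(\xi,\theta')}G_j(\theta')+2^{-j}$ in every coordinate. Otherwise, a separating hyperplane would give a probability $\pi$ violating (2). Since $L_j\le1$, there is thus a finitely supported random policy $F$ with

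$$\mathbb E\,L_j(F,\theta',\varepsilon_j(\theta'))\le w(\theta')+2^{-j}$$

for all representatives. By (9), every $\theta$ satisfies

$$\mathbb E\,L_j(F,\theta,\varepsilon_j(\theta)+2^{1-j})\le w(\theta)+3\cdot2^{-j}.$$

Let $f_{j,\xi}$ be the policy given by Lemma 3 for $F$. For fixed $\theta$ and $m$, all sufficiently large $j$ and all $\xi$,

$$L_j(f_{j,\xi},\theta,2^{1-m})\le\kappa_m^{-1}e^{2^j\rho^2(\xi,\theta)}\big(G_j(\theta)+3\cdot2^{-j}\big).$$

Lemma 2 with $C=1$ completes the proof. ∎

## B Markov families and the proof of Theorem 2

**Regularity.** The first condition of Definition 2 is immediate. We verify (1) with $\lambda=1$. Both integrals have the form

$$Z_n=\int\prod_{t<n}T(z_t,z_{t+1})\,d\mu^{\otimes n}.$$

Let $g_n(z_n)$ be the result of integrating out the first $n-1$ variables, so $g_1=Z_1=1$.

For $T=p_\theta^2/p_\xi\le\delta^{-3}$, the row integrals are $1+\chi(x)$ with $\chi\ge0$ and $\int\chi\,d\mu\le\rho^2/\delta$. So $Z_n$ is nondecreasing and $g_n\le\delta^{-3}Z_n$. This gives $Z_{n+1}\le(1+\delta^{-4}\rho^2)Z_n$.

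For $T=\sqrt{p_\theta p_\xi}\ge\delta$, the row integrals are $1-\chi(x)$ with $\chi\ge0$ and $\int\chi\,d\mu\ge\delta\rho^2/8$. So $Z_n$ is nonincreasing and $g_n\ge\delta Z_n$. This gives $Z_{n+1}\le(1-\delta^2\rho^2/8)Z_n$. Since $\rho\le1/\delta$, both parts of (1) follow.

**Necessity of (3).** Apply (2) with $\xi=\theta$ and $\pi$ uniform on $\{\theta,\theta'\}$. This gives (3) whenever both tolerances are at most $\varepsilon$. For each $\theta$, add $1$ to $G_j(\theta)$ at the finitely many $j$ with $\varepsilon_j(\theta)>\varepsilon$.

**Sufficiency.** Fix $\varepsilon$ and take $\eta$ from the definition of well-posedness. Let $G$ satisfy (3) for $\phi_\eta$. We may assume $G_j\ge2^{-j}$.

Given $j$ and $\xi$, choose $\theta^*$ that minimizes $V(\theta)=e^{2^{j+1}\rho^2(\xi,\theta)}G_j(\theta)$ within a factor of two. Let $f_{j,\xi}$ be $\eta$-optimal for $\theta^*$ in every state. A measurable choice exists because $\mathcal H$ is separable.

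If some hypothesis is $\eta$-optimal for both $\theta$ and $\theta^*$ in a state, then $f_{j,\xi}$ is $2\varepsilon$-optimal for $\theta$ there. As $\nu_\theta=\nu_{\theta^*}=\mu$, this gives $\operatorname{err}_{2\varepsilon}(f_{j,\xi},\theta)\le\phi_\eta(\theta,\theta^*)$. By (3) and the triangle inequality,

$$L_j(f_{j,\xi},\theta,2\varepsilon)\le G_j(\theta)+e^{2^{j+1}\rho^2(\xi,\theta)}V(\theta^*)\le3e^{2^{j+2}\rho^2(\xi,\theta)}G_j(\theta).$$

Lemma 2 gives an algorithm that almost surely makes finitely many $2\varepsilon$-mistakes under every $\theta$.

It remains to combine the accuracies. Let $\eta_m\le1/m$ be nonincreasing values corresponding to $\varepsilon=1/m$ in the definition of well-posedness. Let $h_t^m$ be the output of an algorithm with finitely many $\eta_m$-mistakes. At time $t$, output $h_t^m$ for the largest $m\le t$ such that

$$D(h_t^m,h_t^i)\le1/i\quad\text{for all }i\le m.$$

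Almost surely, each fixed $m$ is eventually admissible. From then on the output is within $1/m$ of $h_t^m$, so its excess risk is eventually at most $2/m$. ∎

## C Proofs for Section 5

**Corollary 1(a).** Let $f_{j,\xi}$ be $2^{-j}$-optimal for $\xi$ in every context. When $2^{-j}\le\varepsilon$, we have $L_j(f_{j,\xi},\theta,3\varepsilon)\le2^j\bar\phi_\varepsilon(\theta,\xi)$.

Let $a_l$ be the $l$-th term of the assumed series. Sorting $\xi$ by the dyadic size of $\rho^2(\xi,\theta)$ bounds the $j$-th term of (7), with $C=1$ and accuracy $3\varepsilon$, by

$$a_j+\sum_{l<j}2^{j-l}e^{-2^{j-l-1}}a_l+e^{-2^j}.$$

This is summable, so Lemma 2 applies. ∎

**Corollary 1(b).** Suppose (3) holds. The integers $j_k=\lfloor\log_2(1/r_k)\rfloor$ are strictly increasing, and positive for large $k$.

Fix a prefix of such a length $k$. For at least one of its two extensions, every model with that extended prefix satisfies

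$$G_{j_k}(\theta)\ge\tfrac14\min\{1,\psi_k/(2r_k)\}.$$

Otherwise, one model from each extension would violate (3), since $1+e<4$. Choosing such an extension at each step produces a model with $\sum_jG_j(\theta)=\infty$, a contradiction. ∎

**Proposition 2(a).** The risk discrepancy at an input is at most $|\eta_\theta-\eta_\xi|$. If $|\theta-\xi|\le3^{-l}$ and $l$ is large, it can exceed $\varepsilon$ only at gaps that meet the interval between $\theta$ and $\xi$ and have length $3^{-k}$ with $k\ge l-k_\varepsilon$, for a constant $k_\varepsilon$. There are at most $2+3^{k-l}$ such gaps for each $k$. Hence

$$\bar\phi_\varepsilon(\theta,\xi)\le C_\varepsilon9^{-l}m_{l-k_\varepsilon}.\tag{10}$$

Conversely, two Cantor points that first differ in digit $k$ have $\rho^2\asymp9^{-k}$. They lie on opposite sides of a gap of length $3^{-k}$, where the two means are $1/4$ and $3/4$. So

$$\phi_\varepsilon\ge9^{-k}m_k\quad\text{for }\varepsilon<1/16.\tag{11}$$

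Apply the two parts of Corollary 1. ∎

**Proposition 2(b).** For Cantor points that first differ in digit $k$, write $c_19^{-k}\le\rho^2\le c_29^{-k}$. By (10), also $\phi_\varepsilon\le C_\varepsilon9^{-k}m_k$, after enlarging the constant.

Let $\gamma>1$. With $k_i$ the positions of the digit $2$ in $\theta$, put

$$G_j(\theta)=j^{-2}+C_\varepsilon\sum_i2^j9^{-k_i}m_{k_i}\,\mathbb I[c_12^j9^{-k_i}\le2\log j].$$

If two points first differ at $k$, one of them has digit $2$ there. When the indicator for $k$ equals one, its term covers the left side of (3). Otherwise $e^{2^j\rho^2}j^{-2}\ge1$. Thus (3) holds.

For each $k_i$, the indicator forces $j=O(k_i)$, so the geometric sum over $j$ is $O(m_{k_i}\log k_i)$. The total is finite because $\sum_i(\log k_i)^{1-\gamma}<\infty$. Theorem 2 gives learnability.

Now let $\gamma\le1$, and suppose (3) holds for some $\varepsilon<1/16$. For large $k$, let $j(k)$ be the largest $j$ with $c_22^j9^{-k}\le\frac12\log k$. These indices are strictly increasing. By (11), the left side of (3) at $j(k)$ is at least a constant $c>0$ for pairs that first differ at $k$.

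Take $\theta$ with finitely many digits $2$. By summability, $G_{j(k)}(\theta)\le1/k$ for infinitely many $k$. For large such $k$, every $\theta'$ that first differs from $\theta$ at $k$ satisfies

$$G_{j(k)}(\theta')\ge c-\sqrt k\,G_{j(k)}(\theta)\ge c/2.$$

Insert a digit $2$ at such a position, far enough out to remain in the subfamily, and repeat. The limit point has $G_j\ge c/2$ infinitely often, a contradiction. ∎

## D Proofs for processes of finite rank

### D.1 Proof of Lemma 1

Implicit constants may depend on $\alpha$. For a word $w$ over $\{-1,1\}$, let $T_w$ apply the maps in the order of the letters.

**Positivity.** From (4), $|s(\omega)-\omega_1|\le1/7$ and $|y(\omega)|\le0.15$.

Suppose $w$ has a common prefix of length exactly $i$ with $\omega$. After this prefix the state is $v(\sigma^i\omega)$. Let $(S_m,Y_m)$ be $\beta^m$ times the state after $m$ further letters. If the next letter is $a$, then

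$$S_{m+1}=\tfrac14(S_m-a\beta^m),\qquad Y_{m+1}=Y_m+\beta^m-aS_m.\tag{12}$$

The first further letter is $-\omega_{i+1}$, so $Y_1\in[1.7,2.3]$ and $|S_1|\le15/28$. Since $\sum_{m\ge1}\beta^m\le1/31$,

$$\sum_{m\ge1}|S_m|\le\tfrac43\big(\tfrac{15}{28}+\tfrac1{124}\big)<0.73.$$

It follows, including when $|w|=i$, that

$$0.85\le\beta^{|w|-i}\,W(T_wv(\omega))\le3.1.\tag{13}$$

So $W\ge0.85$ in every reachable state, and (5) gives $p(0\mid v)\in[1/6,1/5]$. In state $v(\sigma^k\omega)$, the letter $\omega_{k+1}$ has probability in $[0.73q,1.36q]$. All other probabilities of $\pm1$ exceed $0.1$, by (13). This proves the bounds in Theorem 3.

Let $Q_\omega[w]$ be the probability that a round starts with $w$, and $Q_\omega(w0)$ the probability that it equals $w0$. Then

$$Q_\omega[w]=q^{|w|}\frac{W(T_wv(\omega))}{W(v(\omega))},\qquad Q_\omega(w0)\asymp Q_\omega[w]\asymp(2/5)^{|w|}\beta^i.\tag{14}$$

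In particular, $Q_\omega[\omega_{1:k}]\in[0.73q^k,1.36q^k]$. In that context, $-\omega_{k+1}$ has probability at least $0.78$, and each other letter has probability at most $0.2$. This proves (i).

**Comparing two processes.** Let $\omega,\xi$ have a common prefix of length exactly $k$. Write $(\Delta s_i,\Delta y_i)=v(\sigma^i\omega)-v(\sigma^i\xi)$. For $i<k$, (4) gives

$$\Delta s_i=\alpha^{k-i}\Delta s_k,\qquad\Delta y_i=\omega_{i+1}\Delta s_i+\beta\Delta y_{i+1}.$$

Here $12/7\le|\Delta s_k|\le16/7$ and $|\Delta y_k|\le0.3$. Backward induction yields

$$|\Delta y_i|\le\tfrac43|\Delta s_i|,\qquad|\beta\Delta y_{i+1}|\le\tfrac13|\Delta s_i|.\tag{15}$$

Suppose $w$ has a common prefix of length exactly $i<k$ with $\omega$, and hence with $\xi$. By (12), the two values of $Y_m$ differ by at most $|\Delta y_i|+\frac43|\Delta s_i|$. With (5), (13) and (14), this gives

$$\frac{Q_\omega[w]}{Q_\xi[w]}=1+O(\alpha^{k-i}),\qquad\frac{Q_\omega(w0)}{Q_\xi(w0)}=1+O(\alpha^{k-i}).\tag{16}$$

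Both ratios are also bounded away from zero.

Applying (16) to $w$ and its one-letter extensions shows that, for $i\le k-2$, the next-step laws differ by $O(\alpha^{k-i})$. After a final $0$, the next-step law is that of the empty word. So for large $k$, a discrepancy above $\varepsilon$ requires the round to start with $\omega_{1:k-k_\varepsilon}$, for a constant $k_\varepsilon$. This has probability $O(q^{k-k_\varepsilon})$, which proves (ii).

**First inequality in (1).** Choose $\lambda\in(0,1]$ with $\frac45\beta^{-\lambda}<1$, and put $\Psi(u)=u^{1+\lambda}-1-(1+\lambda)(u-1)$. Then

$$\mathbb E_\omega[(Q_\omega/Q_\xi)^\lambda]-1=\sum_wQ_\xi(w0)\,\Psi\Big(\frac{Q_\omega(w0)}{Q_\xi(w0)}\Big).$$

The words with a given $i<k$ have total probability $O(q^i)$. By (16), they contribute $O(q^i\alpha^{2(k-i)})$.

The remaining words start with $\omega_{1:k}$. If $|w|=k+l$, (14) puts both probabilities between constant multiples of $q^k(2/5)^l\beta^l$ and $q^k(2/5)^l$. Since $\Psi(u)\le u^{1+\lambda}+\lambda$, these words contribute

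$$O\Big(q^k\sum_{l\ge0}\big(\tfrac45\beta^{-\lambda}\big)^l\Big)=O(q^k).$$

The total is $O(r_k)$. The rounds are independent, so the first inequality follows.

**Second inequality in (1).** For $i\le k$, let $E_i$ be the event that a round starts with $\omega_{1:i}$ followed by $-\omega_{i+1}$. These events are disjoint and have probability $O(q^i)$ under both laws. The bounds above give $Q_\omega(E_k)-Q_\xi(E_k)\ge q^k/2$.

For $1\le i<k$, we have $Q_\omega(E_i)=\frac25q^i(\beta+Y_1)/W(v(\omega))$, and likewise for $\xi$. By (15), the two values of $Y_1$ differ by

$$|\Delta y_i+\omega_{i+1}\Delta s_i|\ge\tfrac53|\Delta s_i|,$$

while the denominators differ by $|\Delta y_0|\le\frac16|\Delta s_i|$. As $\beta+Y_1\le2.4$,

$$|Q_\omega(E_i)-Q_\xi(E_i)|\ge\tfrac25q^i\Big(\frac{5/3}{1.15}-\frac{2.4/6}{0.85^2}\Big)|\Delta s_i|\ge\tfrac12q^i\alpha^{k-i}.$$

Summing the squared differences of square roots over the $E_i$ bounds the squared Hellinger distance below by a constant times $r_k$. For $k\ge1$, the omitted $i=0$ term of $r_k$ is only $10\alpha$ times the $i=1$ term. Independence gives the second inequality in (1).

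Finally, $r_{k+1}\le(\alpha^2+q)r_k\le r_k/4$. So $\rho$ is an ultrametric, and every ball is covered by two balls of half the radius. ∎

### D.2 Remaining claims of Theorem 3

**Stationary versions.** By (12) and (13), the vectors $(1,v)/W(v)$ of reachable states are bounded. The vectors $(A_{-1}+A_0+A_1)^tx_0$ are averages of them. Replace the initial vector by a limit point of their Cesàro means. This defines a stationary process with the same matrices.

It emits $0$ almost surely, and afterwards has law $P_\omega$. Shift-invariant events are tail events of the independent rounds, so the process is ergodic. Its first letter is $0$ with probability at least $1/6$. An algorithm that strongly learns these stationary processes would therefore strongly learn $\mathcal C_\alpha$ when given an extra initial $0$. This completes (b).

**Part (c).** Here $r_k=O(q^k)$. Put $n_k=\lceil q^{-k}\rceil$. Under $P_\omega$, the context $\omega_{1:k}$ occurs within $n_k$ rounds with probability at least $1-e^{-0.7}>1/2$. Let $M_k(\omega)$ be the event that it does, and that the guess at its first occurrence is not $-\omega_{k+1}$.

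Let $\omega'$ be $\omega$ with digit $k+1$ flipped. If $P_\omega(M_k(\omega))<1/4$, then with $P_\omega$-probability at least $1/4$ the context occurs and the guess is $-\omega_{k+1}$. This event is contained in $M_k(\omega')$. By (6) and $n_kr_k=O(1)$, its $P_{\omega'}$-probability is bounded below. Hence

$$P_\omega(M_k(\omega))+P_{\omega'}(M_k(\omega'))\ge2c_0$$

for a constant $c_0>0$ depending only on $\alpha$.

Draw $\omega$ uniformly. Each $M_k$ then has probability at least $c_0$. By the reverse Fatou lemma and Fubini's theorem, there is a fixed $\omega$ for which, with positive probability,

$$\limsup_{N\to\infty}\frac1N\sum_{k\le N}\mathbb I_{M_k}\ge c_0.$$

The events $M_k$ give $\frac12$-mistakes at distinct times. Rounds have mean length at most $6$, so almost surely $\tau_{n_N}\le7n_N$ for large $N$. Since $\log n_N\asymp N$, the claim follows. ∎

### D.3 Proof of Proposition 1

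For a process $P$ of rank $r$, the measures $P(w\,\cdot)$ on future sequences span a space of dimension $r$. Give it the total variation norm, normalized so that probability measures have norm one. The maps $A_a\nu=\nu(a\,\cdot)$ satisfy $\sum_a\|A_a\nu\|=\|\nu\|$. Together with $x_0=P$ and the total mass functional $b$, they represent $P$.

Choose an Auerbach basis, that is, unit vectors whose coordinate functionals also have norm one. All entries of $A_a,b,x_0$ then lie in $[-1,1]$, and $\|x\|_\infty\le\|x\|\le\|x\|_1$.

Suppose two such representations, of $P$ and $P'$, differ by at most $\gamma$ in each entry. Replace their factors one at a time. For words of any fixed length, $\sum_w\|A_wx_0\|=1$ and $\sum_w|b'^\top A'_wx|\le\|x\|_1$. Therefore

$$\sum_{|w|=t}|P(w)-P'(w)|\le(t+2)|\mathcal Z|r^2\gamma.$$

So the length-$t$ laws of rank-$r$ processes have a $t^{-2}$-cover in $\ell_1$ by at most $(Cr^2|\mathcal Z|t^3)^{r^2|\mathcal Z|+2r}$ processes.

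Let $\bar P$ mix these covers, uniformly within each cover and with weights proportional to $(rt)^{-2}$ across covers. If $P'$ is the cover element for $P$, then $P'(\mathbf z_{1:t})<P(\mathbf z_{1:t})/2$ has $P$-probability at most $2t^{-2}$. By Borel–Cantelli, almost surely,

$$\log\frac{P(\mathbf z_{1:t})}{\bar P(\mathbf z_{1:t})}=O(r^2|\mathcal Z|\log t).$$

Let $p_i,\bar p_i$ be the two next-step laws, and put $H_i^2=1-\sum_a\sqrt{p_i(a)\bar p_i(a)}$. The sequence

$$\sqrt{\bar P(\mathbf z_{1:t})/P(\mathbf z_{1:t})}\;\exp\Big(\sum_{i<t}H_i^2\Big)$$

is a nonnegative $P$-supermartingale, so it is almost surely bounded. Thus $\sum_{i<t}H_i^2=O(r^2|\mathcal Z|\log t)$.

At time $i$, output a $1/i$-optimal hypothesis for $\bar p_i$. For $i\ge2/\varepsilon$, an $\varepsilon$-mistake requires $\mathrm{TV}(p_i,\bar p_i)>\varepsilon/4$, and hence $H_i^2\ge\varepsilon^2/32$. The bound on the number of mistakes follows. ∎
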